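# Pairwise Relevance and the Communication Cost of Exact Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geiger and Heckerman studied when the probabilistic relatedness of two variables coincides with their connectedness in a Bayesian network. We give both notions a degree and compare the two degrees. Suppose finitely many finite-valued variables are divided between two experts, each holding evidence on the individual variables of one part. Let $k$ be the largest rank, over all soft evidence, of the matrix of pairwise covariances between the parts. Let $c$ be the number of real numbers the experts must exchange, using semialgebraic rules, for one of them to obtain the exact posterior of each of her variables. We prove that $k\le c\le 30k^2$. The bounds hold for every distribution and depend on neither the number of variables nor the sizes of their domains. One-way communication, in contrast, can require $2^k-1$ numbers. The proof also shows that, with semialgebraic messages, Abelson's mixed-Hessian lower bound on communication is tight up to a quadratic for every multi-affine polynomial.

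**Index Terms**—Bayesian networks, communication complexity, relevance, soft evidence.

## I. INTRODUCTION

A Bayesian network is useful largely because it lets a domain be handled in parts. The parts are usually chosen by asking which variables bear on which others. Such judgments concern two variables at a time, whereas the interaction of two parts is a property of their entire joint distribution.

Geiger and Heckerman [5] justified this practice when the parts do not interact at all. They called two variables unrelated if they are independent in every context, where a context confines each other variable to a set of values. For strictly positive binary distributions, they proved that unrelated variables are exactly those that are disconnected in a minimal network. Most networks of interest are connected, however. For these, one wants to know whether parts that are related in only a few ways can also be combined cheaply.

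A small example shows what is involved. Ann holds evidence on $k$ independent fair bits $x_1,\dots,x_k$. Bob holds evidence on the single variable $y=(x_1,\dots,x_k)$. The covariances between the two sides form a matrix of rank $k$. Nevertheless, any variable that renders the sides independent has at least $2^k$ values, so a message sent through a separator [16], [17] has exponential length. A conversation does much better: Ann reports her $k$ normalized likelihoods, and Bob returns her $k$ posteriors. This works because Ann can disclose everything she knows. When both sides have many variables, neither can afford to do so.

We prove that a short conversation always exists. If the covariance matrix between two parts has rank at most $k$ under all soft evidence, then $30k^2$ real numbers suffice for exact posteriors, and if rank $k$ is attained, then $k$ numbers are necessary. The variables must have finite domains, but we assume no positivity, faithfulness, or graphical structure. Messages are semialgebraic functions and are counted as real numbers rather than bits. Each expert's private computation is free. The case $k=0$ is disconnectedness.

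The lower bound is a form of Abelson's theorem [1] that a smooth protocol for a function $f(s,t)$ sends at least as many numbers as the rank of the mixed Hessian $f_{st}$. This rank remains a standard source of lower bounds in algebraic communication [2], [8] and in the theory of economic mechanisms [10]. Our contribution is a converse. No converse exists for general smooth functions: Luo and Tsitsiklis [12] exhibited algebraic functions with bounded Hessian rank and unbounded communication cost. For polynomials they nearly determined the one-way cost [13], which the example above shows can be exponentially larger than the rank. We know of no earlier upper bound on the two-way cost that is polynomial in the Hessian rank.

The proof has two parts. First, we show that the joint probability table has rank at most $2^{10k}$, using the method of characteristics and Good's inversion formula [7]. Second, we show that $2k+1$ numbers always suffice to halve the remaining rank. The second part adapts an argument of Lovász and Saks [11] and of Nisan and Wigderson [14] from Boolean communication.

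Section II fixes notation. Section III measures connectedness by communication, and Section IV examines how relatedness should be measured. Section V proves that the two measures agree up to a quadratic. The bound on the rank of the table is proved in the Appendix.

## II. EVIDENCE AND ITS POLYNOMIAL

Let $p$ be a distribution over a finite set $U$ of variables, each variable $u$ having a finite domain $d(u)$. Bold letters denote values. A *partition* $X,Y$ of $U$ consists of two nonempty complementary sets, and $X\perp Y$ says that they are independent. A Bayesian network of $p$ is *minimal* if none of its links can be removed.

**Theorem 1** [5]: Variables $x$ and $y$ are disconnected in every minimal Bayesian network of $p$ iff there is a partition $X,Y$ with $x\in X$, $y\in Y$, and $X\perp Y$.

*Evidence* is a family $w$ of likelihood functions $w_u:d(u)\to[0,\infty)$, one for each variable. This is soft, or virtual, evidence in the sense of [16]. Put

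$$P(w)=\sum_{\mathbf U}p(\mathbf U)\prod_{u\in U}w_u(\mathbf u),\qquad p_w(\mathbf U)=\frac{p(\mathbf U)\prod_{u}w_u(\mathbf u)}{P(w)}. \tag{1}$$

The evidence is *feasible* if $P(w)>0$, and then $p_w$ is the posterior distribution. It is *disjunctive* if all likelihoods are $0$ or $1$. The contexts of [5] are disjunctive evidence.

Fix a partition $X,Y$. Collect the likelihoods of $X$ in a vector $s$ and those of $Y$ in a vector $t$, so that $P=P(s,t)$. This polynomial is *multi-affine*: it has degree at most one in each coordinate. Let $C_w[X,Y]$ be the matrix with a row for each value of each $x\in X$, a column for each value of each $y\in Y$, and entries

$$p_w(x=\mathbf x,\,y=\mathbf y)-p_w(x=\mathbf x)\,p_w(y=\mathbf y).$$

Write $F=\log|P|$, and let subscripts denote partial derivatives. Posteriors are obtained by differentiating $P$, as in [3]. If $s_i$ is the coordinate $w_x(\mathbf x)$, then

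$$p_w(x=\mathbf x)=s_iF_{s_i},\qquad C_w[X,Y]=\operatorname{diag}(s)\,F_{st}\,\operatorname{diag}(t). \tag{2}$$

Much of our argument applies to any nonzero real polynomial $P(s,t)$, with $s\in\mathbb R^a$ and $t\in\mathbb R^b$.

**Definition:** The *mixed rank* $k(P)$ is the largest rank of $F_{st}$ at a point where $P\ne0$. A point is *regular* if $P\neq0$ there and this rank is attained. The *separation rank* $R(P)$ is the least $R$ for which

$$P(s,t)=\langle\phi(s),\psi(t)\rangle \tag{3}$$

with polynomial maps $\phi,\psi$ into $\mathbb R^R$.

The regular points form the complement of a proper algebraic set. In a shortest expression (3), the components of $\phi$ are linearly independent, as are those of $\psi$, and all of them are multi-affine if $P$ is. For the polynomial (1), $R(P)$ is the rank of the table $p(\mathbf X,\mathbf Y)$.

If $k(P)=0$, then near a regular point $(s^0,t^0)$ the function $F$ is a sum of a function of $s$ and a function of $t$. The identity $P(s,t)P(s^0,t^0)=P(s,t^0)P(s^0,t)$ then holds locally, and hence everywhere. Thus

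$$k(P)=0\ \Longrightarrow\ R(P)=1. \tag{4}$$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. We use the following standard facts about such sets and functions [4].

1. Every set defined from semialgebraic sets by a first-order formula is semialgebraic.
2. From a semialgebraic family of nonempty sets, one can choose an element of each by a semialgebraic function of the parameter.
3. Taking the closure preserves dimension. If every nonempty fiber of a map has dimension at least $e$, then the dimension of its image is at most that of its domain minus $e$. In particular, maps do not raise dimension.
4. A set of dimension at most $m$, where $m\ge1$, has a semialgebraic injection into $\mathbb R^m$. (Decompose it into cells and send them into disjoint boxes.)

## III. CONNECTEDNESS IN TERMS OF COMMUNICATION

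Suppose Ann knows $s$, Bob knows $t$, and both know $p$.

**Definition:** In a *protocol*, Ann and Bob send real numbers one at a time. The numbers already sent determine who speaks next and when to stop. Each number is a function of the speaker's input and the earlier numbers. At the end, Ann produces an output from her input and the transcript. All these rules must be semialgebraic. The *length* of the protocol is the largest number of messages it sends.

**Definition:** The quantity $\operatorname{cost}(X,Y)$ is the least length of a protocol in which, for all feasible evidence $w$, Ann outputs $p_w(x=\mathbf x)$ for every $x\in X$ and $\mathbf x\in d(x)$.

Some regularity is indispensable in this definition, since otherwise one real number could encode all of $t$. Semialgebraic rules exclude such encodings while allowing arithmetic, comparisons, and the solution of polynomial equations. In particular, they allow ordinary message passing.

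**Lemma 2:** $\operatorname{cost}(X,Y)\ge k(P)$.

*Proof:* Take a regular point with positive coordinates and hold its component $s$ fixed. By (2), Ann's required output, as a function of $t$, has a differential of rank $k(P)$ at this point. Its range therefore has dimension at least $k(P)$. That range is a semialgebraic image of the set of transcripts, whose dimension is at most the length of the protocol. Apply Fact 3. □

**Theorem 3:** Variables $x$ and $y$ are disconnected in every minimal Bayesian network of $p$ iff some partition with $x\in X$ and $y\in Y$ has $\operatorname{cost}(X,Y)=0$.

*Proof:* If $X\perp Y$, Ann's posteriors do not depend on $t$, and the cost is zero. If the cost is zero, Lemma 2 and (4) show that the table has rank one, so $X\perp Y$. Theorem 1 completes the proof. □

The cost may thus be read as the degree to which two parts are connected.

It matters that both experts may speak. Suppose only Bob speaks in the example of Section I. If two positive vectors $t,t'$ give the same transcript, then (2) yields $F_s(s,t)=F_s(s,t')$ for all positive $s$. The polynomials $P(\cdot,t)$ and $P(\cdot,t')$ are then proportional. Their coefficient vectors are $2^{-k}t$ and $2^{-k}t'$, so $t$ and $t'$ are proportional too. The transcript is therefore injective on a simplex of dimension $2^k-1$, and by Fact 3 Bob must send at least $2^k-1$ numbers.

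## IV. ALTERNATIVE DEFINITIONS FOR THE DEGREE OF RELATEDNESS

The matrix $C_w[X,Y]$ vanishes exactly when every variable of $X$ is independent of every variable of $Y$ given $w$. Its rank counts the linearly independent patterns of pairwise dependence between the parts. What remains to be decided is which evidence to allow.

One could allow none. But take many independent triples, each consisting of two fair bits and their parity, and put the parities in $Y$. All the covariances vanish, although the parts interact in arbitrarily many ways.

A better candidate, suggested by [5], is the largest rank under disjunctive evidence. This also fails.

**Theorem 4:** For every $m\ge3$ there are a strictly positive binary distribution and a partition such that $C_w[X,Y]$ has rank at most $2$ for all feasible disjunctive $w$, while $\operatorname{cost}(X,Y)\ge m$.

*Proof:* All variables take the values $\pm1$. Let $Y=\{y_1,\dots,y_m\}$. Let $X$ consist of $x_1,\dots,x_m$ and four *switches* for each three-element subset of $\{1,\dots,m\}$. A switch $z$ of the subset $\{i<j<l\}$ assigns the factors $(1+z)/2$, $(1-z)/2$, and $z$ to $i$, $j$, and $l$, respectively. Let $q_j$ be the product of all factors assigned to $j$, and put

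$$p=2^{-|U|}\Bigl(1+\frac1{2m}\sum_{j=1}^m x_jy_jq_j\Bigr).$$

Accordingly, $P$ is a sum of $m+1$ terms, each a product of one linear form per variable. The linear forms of a switch $z$ in its three terms are proportional to $w_z(1)$, $w_z(-1)$, and $w_z(1)-w_z(-1)$. Feasible disjunctive evidence makes one of them zero. Since there are four switches, among any three of the terms $1,\dots,m$ there is one with two vanishing factors on the side of $X$. Such a term contributes nothing to

$$\begin{pmatrix}P&P_t^{\top}\\ P_s&P_{st}\end{pmatrix}.$$

Hence at most three of the $m+1$ terms contribute, each with rank at most one. The Schur complement of the entry $P$ is $PF_{st}$, which therefore has rank at most $2$. By (2), so does $C_w[X,Y]$.

Now give every switch the likelihoods $w_z(1)=3$ and $w_z(-1)=1$, and set all other likelihoods to $1$. The switches are then independent with mean $1/2$, and the covariances of the $x_i$ with the $y_j$ form a nonsingular diagonal matrix. Thus $k(P)\ge m$, and Lemma 2 applies. □

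We are led to admit soft evidence.

**Definition:** The *degree of relatedness* $\operatorname{rel}(X,Y)$ is the largest rank of $C_w[X,Y]$ over all feasible evidence $w$.

By (2), $\operatorname{rel}(X,Y)=k(P)$. Call a positive $w$ *generic* if it attains this maximum for all partitions at once. All positive $w$ outside a proper algebraic set are generic. Thus the pairwise marginals under one random choice of evidence, however weak, almost surely reveal the degree of relatedness of every partition.

## V. PROOF OF EQUIVALENCE

We begin with a bound on the separation rank. Its proof is in the Appendix.

**Theorem 5:** Let $P(s,t)$ be a nonzero real polynomial of degree $d$ and mixed rank $k$. Then $R(P)\le(2d+2)^{2k}$. If $P$ is multi-affine, then $R(P)\le2^{10k}$.

In the next three lemmas, $P$ is any nonzero real polynomial with $k=k(P)\ge1$, and (3) is a shortest expression, of length $R$. The first lemma is a classical property of closed two-forms, written in the form we need.

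**Lemma 6:** Every regular point lies in a set $L\times L'$ of regular points, where $L\subseteq\mathbb R^a$ and $L'\subseteq\mathbb R^b$ are connected analytic submanifolds of codimension $k$, with the following properties for all $(s,t)\in L\times L'$.

1. $F_t(\cdot,t)$ is constant on $L$, and its level set through $s$ coincides with $L$ near $s$.
2. $F_s(s,\cdot)$ is constant on $L'$, and its level set through $t$ coincides with $L'$ near $t$.

*Proof:* The form

$$\sum_{i,j}F_{s_it_j}\,ds_i\wedge dt_j=-d\Bigl(\sum_iF_{s_i}\,ds_i\Bigr)$$

is closed and has constant rank $2k$ near the point. Its kernel is $K\oplus K'$, where $K$ and $K'$ are the left and right null spaces of $F_{st}$. The kernel of a closed form of constant rank is integrable, so the Frobenius theorem gives an analytic integral manifold $M$ through the point.

The projections of $M$ to $\mathbb R^a$ and $\mathbb R^b$ have constant ranks $a-k$ and $b-k$. Locally their images are submanifolds $L$ and $L'$ of these dimensions. Since $M\subseteq L\times L'$ and the dimensions agree, we may shrink the three manifolds so that $M=L\times L'$ with $L$ and $L'$ connected.

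At every point of $M$, the tangent space of $L$ is now $K$. Hence $F_t(\cdot,t)$ is constant on $L$. By the constant rank theorem, its level set is a manifold of dimension $a-k$ near $s$, and so coincides there with $L$. The second property is symmetric. □

For subspaces $E,E'$ of $\mathbb R^R$, let $\operatorname{rk}(E,E')$ be the rank of the inner product restricted to $E\times E'$. We identify a subspace with its orthogonal projection matrix. The subspaces then form a compact semialgebraic set, and $\operatorname{rk}(E,E')$ is the rank of the product of the two projections.

Let $D(s)$ be the span of $\phi(s)$ and all its first partial derivatives at $s$. Ann's task is to learn the inner products of $\psi(t)$ with $D(s)$, up to a common factor.

**Lemma 7:** There is a semialgebraic set $\mathcal Z$ of pairs of subspaces, of dimension at most $2k$, such that

1. $\operatorname{rk}(N,N')\le1$ for every $(N,N')\in\mathcal Z$;
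2. for every $(s,t)\in\mathbb R^a\times\mathbb R^b$, some $(N,N')\in\mathcal Z$ satisfies $D(s)\subseteq N$ and $\psi(t)\in N'$.

*Proof:* For a regular point $(s,t)$, define

$$N(s,t)=\bigcap_{\varepsilon>0}\operatorname{span}\bigcup\bigl\{D(\tilde s):|\tilde s-s|<\varepsilon,\ F_t(\tilde s,t)=F_t(s,t)\bigr\},$$

$$N'(s,t)=\bigcap_{\varepsilon>0}\operatorname{span}\bigl\{\psi(\tilde t):|\tilde t-t|<\varepsilon,\ F_s(s,\tilde t)=F_s(s,t)\bigr\}.$$

The derivatives of $F$ are rational, and membership in a span is witnessed by $R$ vectors. By Fact 1, the map $(s,t)\mapsto(N,N')$ is semialgebraic. Clearly $D(s)\subseteq N(s,t)$ and $\psi(t)\in N'(s,t)$.

Consider a set $L\times L'$ from Lemma 6. An analytic function that vanishes on a nonempty open part of a connected analytic manifold vanishes on all of it. Hence, at every point of $L\times L'$, the space $N$ is the span of all $D(s)$ with $s\in L$, and $N'$ is the span of $\psi(L')$. The map is therefore constant on $L\times L'$. Each of its nonempty fibers has dimension at least $a+b-2k$, so its image has dimension at most $2k$.

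Fix $t^0\in L'$. For $(s,t)\in L\times L'$ we have $F_s(s,t)=F_s(s,t^0)$. Consequently, $P(s,t)/P(s,t^0)$ has a value $\kappa(t)$ that is independent of $s\in L$, and

$$P(s,t)=\kappa(t)P(s,t^0),\qquad P_s(s,t)=\kappa(t)P_s(s,t^0).$$

This says that $\psi(t)-\kappa(t)\psi(t^0)$ is orthogonal to $N$ for every $t\in L'$. Thus $\operatorname{rk}(N,N')\le1$.

Let $\mathcal Z$ be the closure of the image. It has dimension at most $2k$, and the first property passes to limits. For the second, approximate $(s,t)$ by regular points and take a convergent subsequence of the corresponding pairs. The conditions that $\phi$, its derivatives, and $\psi$ are fixed by the respective projections also pass to the limit. □

A suitable member of $\mathcal Z$ can be named by $2k$ numbers, but neither expert can find it alone. The halving argument of [11], [14] gets around this.

**Lemma 8:** There is a protocol of length at most $(2k+1)\lceil\log_2R\rceil$ in which Ann outputs $F_s(s,t)$ whenever $P(s,t)\ne0$. With one more number she can output $P(s,t)$, for all $s$ and $t$.

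*Proof:* Fix a semialgebraic injection of $\mathcal Z$ into $\mathbb R^{2k}$. The experts maintain subspaces $E$ and $E'$, determined by the transcript, such that

$$D(s)\subseteq E,\qquad\psi(t)\in E'. \tag{5}$$

Initially both are $\mathbb R^R$. As long as $r=\operatorname{rk}(E,E')$ is at least $2$, they perform the following round.

Ann uses one number to say whether some $(N,N')\in\mathcal Z$ satisfies

$$D(s)\subseteq N,\qquad \operatorname{rk}(E\cap N,E')\le(r+1)/2. \tag{6}$$

If so, she names such a pair with $2k$ numbers, and $E$ is replaced by $E\cap N$. Otherwise Bob names a pair satisfying

$$\psi(t)\in N',\qquad\operatorname{rk}(E,E'\cap N')\le(r+1)/2, \tag{7}$$

and $E'$ is replaced by $E'\cap N'$. In either case (5) is preserved.

To see that Bob can always comply, take the pair that Lemma 7 provides for $(s,t)$. The Frobenius rank inequality gives

$$\operatorname{rk}(E\cap N,E')+\operatorname{rk}(E,E'\cap N')\le\operatorname{rk}(E,E')+\operatorname{rk}(E\cap N,E'\cap N')\le r+1.$$

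So if this pair violates (6), it satisfies (7). Condition (6) involves only $s$ and the transcript, and (7) involves only $t$ and the transcript. By Facts 1 and 2, all decisions and choices can be made semialgebraically.

Each round reduces $r-1$ to at most half its value. After at most $\lceil\log_2R\rceil$ rounds, therefore, $r\le1$.

If $r=0$, then $P(s,t)=0$ by (5). If $r=1$, the experts select by a common rule a vector $e\in E'$ that is not orthogonal to $E$. There is a unique scalar $\kappa$, known to Bob, for which $\psi(t)-\kappa e$ is orthogonal to $E$. By (5),

$$P(s,t)=\kappa\langle\phi(s),e\rangle,\qquad P_{s_i}(s,t)=\kappa\langle\phi_{s_i}(s),e\rangle.$$

When $P(s,t)\neq0$, Ann obtains $F_{s_i}$ as the ratio of the two inner products. If Bob sends $\kappa$, she obtains $P(s,t)$ as well. □

We can now prove the main result.

**Theorem 9:** For every distribution over finitely many finite-valued variables and every partition $X,Y$,

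$$\operatorname{rel}(X,Y)\ \le\ \operatorname{cost}(X,Y)\ \le\ 30\operatorname{rel}(X,Y)^2.$$

*Proof:* Let $k=\operatorname{rel}(X,Y)=k(P)$. The lower bound is Lemma 2. If $k=0$, then $X\perp Y$ by (4), and the cost is zero. If $k\ge1$, Theorem 5 gives $\lceil\log_2R(P)\rceil\le10k$. By Lemma 8 and (2), the cost is at most $10k(2k+1)\le30k^2$. □

Running the protocol again with the roles exchanged gives Bob his posteriors too.

The lower bound is attained for every $k$. Take $k$ independent fair bits $x_i$ and put $y_i=x_i$. The degree of relatedness is $k$, and it suffices for Bob to send his $k$ normalized likelihoods. Here $R(P)=2^k$, so the second bound of Theorem 5 is optimal up to the constant in the exponent.

Theorem 9 also lets us choose a partition from pairwise information alone.

**Theorem 10:** Let $c$ be the least cost of a partition with $x\in X$ and $y\in Y$. Given the pairwise marginals of $p_w$ for one generic $w$, a partition of this kind with cost at most $30c^2$ can be found with polynomially many rank computations on submatrices of the covariance matrix.

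*Proof:* For any matrix, the rank of the block joining a set of indices to its complement is a submodular function of the set [15]. Hence $X\mapsto\operatorname{rank}C_w[X,U\setminus X]$ is submodular. It can be minimized subject to $x\in X$ and $y\notin X$ with polynomially many evaluations [9]. Since $w$ is generic, this function equals $\operatorname{rel}(X,U\setminus X)$. By Theorem 9, its minimum is at most $c$, and a minimizer has cost at most $30c^2$. □

Finally, we record the converse of Abelson's bound for polynomials that need not come from distributions.

**Theorem 11:** Let $P(s,t)$ be a real polynomial of degree $d\ge1$, and let $m$ be the largest rank of $P_{st}$. Then $P$ is computed on all inputs by a semialgebraic protocol of length $O\bigl((m+1)^2\log(d+1)\bigr)$, with an absolute implied constant. If $P$ is multi-affine, length $30(m+1)^2+1$ suffices.

*Proof:* Since $F_{st}=P_{st}/P-P_sP_t^{\top}/P^2$, we have $k(P)\le m+1$. If $k(P)=0$, one number suffices by (4). Otherwise combine Theorem 5 and Lemma 8. □

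## VI. SUMMARY

For finite-valued variables, the rank of the pairwise covariances between two parts under generic soft evidence determines, up to a quadratic, how many real numbers a semialgebraic protocol for exact posteriors must send. The correspondence between relatedness and connectedness thus extends to parts that interact. Soft evidence is needed to measure the relatedness, and two-way communication is needed to achieve the cost.

The result does not bound numerical precision or the work done by each expert. We do not know whether the square in Theorem 9 is necessary, or whether $2^{10k}$ in Theorem 5 can be replaced by $2^k$.

## APPENDIX

Here we prove Theorem 5. By (4) we may assume $k\ge1$. Translating $s$ and $t$ changes neither rank and preserves degree and multi-affinity, so any regular point may serve as the origin.

Three lemmas are needed. The first expresses $P$ locally through a fixed point in $2k$ unknowns.

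**Lemma 12:** Suppose the origin is regular. Near the origin there are analytic scalar functions $A(s,\tau)$ and $B(t,\sigma)$, and analytic $\mathbb R^k$-valued functions $\alpha(s,\tau)$ and $\beta(t,\sigma)$, where $\sigma,\tau\in\mathbb R^k$, such that $\alpha(0,\tau)=\beta(0,\sigma)=0$ and

$$P(s,t)=P(s,0)\,e^{A(s,\tau)}\,e^{B(t,\sigma)}. \tag{8}$$

In (8), $\sigma$ and $\tau$ are analytic functions of $(s,t)$ that vanish at the origin and satisfy

$$\sigma=\alpha(s,\tau),\qquad\tau=\beta(t,\sigma). \tag{9}$$

*Proof:* Replace $F$ by $F(s,t)-F(s,0)$. Then $P=P(s,0)e^F$ and $F(s,0)=0$, while $F_{st}$ is unchanged.

Split $s=(s',s'')$ and $t=(t',t'')$ so that $F_{s't'}$ is an invertible $k\times k$ block at the origin. Then $(s,F_{s'},t'')$ is a local analytic coordinate system. The matrices $F_{s't}$ and $F_{st}$ have the same right null space, because both have rank $k$. Therefore, in these coordinates $F_s$ does not depend on $t''$. In other words,

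$$F_s=H(s,F_{s'})$$

for an analytic function $H$ that does not involve $t$.

We solve this equation by characteristics. For $\xi\in\mathbb R^k$, write $\bar\xi=(\xi,0)\in\mathbb R^a$. For small $s,t$ and $0\le\theta\le1$, put

$$G(\theta,\xi)=F(\bar\xi+\theta s,\,t),\qquad h(\theta,\xi,\pi)=\langle s,\,H(\bar\xi+\theta s,\pi)\rangle.$$

Then $G_\theta=h(\theta,\xi,G_\xi)$. The function $h$ depends on $s$ but not on $t$, and it vanishes when $s=0$.

Let $\xi(\theta)$ solve $\dot\xi=-h_\pi(\theta,\xi,G_\xi(\theta,\xi))$ with $\xi(1)=0$. For small $s,t$, this solution exists on $[0,1]$ and is analytic in $(s,t)$. Put $\pi(\theta)=G_\xi(\theta,\xi(\theta))$. Since $G_{\theta\xi}=h_\xi+G_{\xi\xi}h_\pi$, we obtain

$$\dot\xi=-h_\pi,\qquad\dot\pi=h_\xi,\qquad\frac{d}{d\theta}G(\theta,\xi(\theta))=h-\langle\pi,h_\pi\rangle. \tag{10}$$

Define $\sigma=\xi(0)$ and $\tau=\pi(0)$. Both vanish at the origin.

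The first two equations of (10) form a system that does not involve $t$, and its flow is the identity when $s=0$. By the implicit function theorem, its trajectory from a small initial point $(\sigma,\tau)$ satisfies $\xi(1)=0$ iff $\sigma=\alpha(s,\tau)$, for an analytic $\alpha$ with $\alpha(0,\tau)=0$. Let $A(s,\tau)$ be the integral of $h-\langle\pi,h_\pi\rangle$ over $[0,1]$ along that trajectory.

Finally, let $B(t,\sigma)=F(\bar\sigma,t)$ and $\beta=B_\sigma$. Then $\tau=\beta(t,\sigma)$, and $\beta(0,\sigma)=0$ because $F(\cdot,0)=0$. Integrating the third equation of (10) gives $F(s,t)=G(1,0)=B(t,\sigma)+A(s,\tau)$. □

Next we separate $s$ from $t$ in (8). We use Good's formula [7], in the formal version proved in [6]. Let $\Phi_1,\dots,\Phi_l$ and $g$ be power series in $\zeta=(\zeta_1,\dots,\zeta_l)$ over a commutative ring, and let $\zeta(v)$ solve $\zeta_i=v_i\Phi_i(\zeta)$. Then

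$$\sum_{n\in\mathbb N^l}v^n\,[\zeta^n]\bigl(g\,\Phi^n\bigr)=\frac{g(\zeta(v))}{\det\bigl(\mathbf 1-\operatorname{diag}(v)\,\Phi'(\zeta(v))\bigr)}. \tag{11}$$

Here $[\zeta^n]$ extracts a coefficient, $\Phi^n=\prod_i\Phi_i^{n_i}$, and $\Phi'$ is the Jacobian matrix.

Let $\Gamma$ be the set of tuples $\gamma=(\mu,\nu,I,J)$ with $\mu,\nu\in\mathbb N^k$, $I,J\subseteq\{1,\dots,k\}$, and $|I|=|J|$. Write $|\mu|=\sum_i\mu_i$.

**Lemma 13:** If the origin is regular, there is an identity of formal power series

$$P(s,t)=\sum_{\gamma\in\Gamma}f_\gamma(s)\,g_\gamma(t), \tag{12}$$

in which every monomial of $f_\gamma$ has degree at least $|\mu|+|I|$ and every monomial of $g_\gamma$ has degree at least $|\nu|+|J|$.

*Proof:* Apply (11) over the ring $\mathbb R[[s,t]]$, with $\zeta=(\sigma,\tau)$, $\Phi=(\alpha,\beta)$, and

$$g=e^Ae^B\det(\mathbf 1-\Phi').$$

All coefficients of $\Phi$ lie in the ideal generated by the coordinates of $s$ and $t$. Hence the coefficient of $v^n$, both in $\zeta(v)$ and in (11), lies in the $|n|$th power of that ideal. We may therefore set all $v_i=1$. Then $\zeta(v)$ becomes the unique formal solution of (9) without constant term, and the determinants cancel. By (8),

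$$P(s,t)=P(s,0)\sum_{\mu,\nu}[\sigma^\mu\tau^\nu]\Bigl(e^Ae^B\,\alpha^\mu\beta^\nu\det(\mathbf 1-\Phi')\Bigr).$$

Expansion in principal minors and the Cauchy–Binet formula give

$$\det(\mathbf 1-\Phi')=\det(\mathbf 1-\alpha_\tau\beta_\sigma)=\sum_{|I|=|J|}(-1)^{|I|}\det\alpha_\tau[I,J]\,\det\beta_\sigma[J,I].$$

Every factor now involves either $(s,\tau)$ alone or $(t,\sigma)$ alone. Thus (12) holds with

$$f_\gamma=(-1)^{|I|}P(s,0)\,[\tau^\nu]\bigl(e^A\alpha^\mu\det\alpha_\tau[I,J]\bigr),\qquad g_\gamma=[\sigma^\mu]\bigl(e^B\beta^\nu\det\beta_\sigma[J,I]\bigr).$$

The degree bounds follow because $\alpha$ and $\alpha_\tau$ vanish at $s=0$, while $\beta$ and $\beta_\sigma$ vanish at $t=0$. □

The last lemma shows that a multi-affine map reveals its full span in derivatives of low average order. It combines the classical argument for generalized Wronskians with the edge-isoperimetric inequality of the cube. For $S\subseteq\{1,\dots,a\}$, write $\partial_S=\prod_{i\in S}\partial/\partial s_i$.

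**Lemma 14:** Let $\phi:\mathbb R^a\to\mathbb R^R$ have linearly independent multi-affine components. There is a family $\mathcal S$ of $R$ sets such that the vectors $\partial_S\phi(s)$, $S\in\mathcal S$, form a basis for all $s$ outside a proper algebraic set, and

$$\sum_{S\in\mathcal S}|S|\le\tfrac12R\log_2R.$$

*Proof:* At $s=0$, the vectors $\partial_S\phi$ are the coefficient vectors of $\phi$, and so have rank $R$. They therefore have rank $R$ over the field $\mathbb R(s)$. Order the sets by $\sum_{i\in S}2^i$. Put $S$ in $\mathcal S$ if $\partial_S\phi$ is not an $\mathbb R(s)$-linear combination of earlier vectors. This selects $R$ vectors whose determinant is a nonzero polynomial.

The family $\mathcal S$ is closed under taking subsets. Indeed, suppose $S\notin\mathcal S$ and $i\notin S$. Differentiate a relation $\partial_S\phi=\sum_{T<S}c_T\,\partial_T\phi$ with respect to $s_i$. Since $\phi$ is multi-affine, the result expresses $\partial_{S\cup\{i\}}\phi$ through the vectors $\partial_T\phi$ with $T<S$ and the vectors $\partial_{T\cup\{i\}}\phi$ with $T<S$ and $i\notin T$. All of these precede $S\cup\{i\}$, so $S\cup\{i\}\notin\mathcal S$.

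Let $\chi$ be the indicator vector of a uniformly random member of $\mathcal S$. Given the other coordinates, $\chi_i$ is either determined or a fair bit. By closure under subsets, the second case has probability $2\Pr(\chi_i=1)$. The entropy of $\chi$ is at least the sum of these conditional entropies, so

$$\log_2R\ge\sum_i2\Pr(\chi_i=1)=\frac2R\sum_{S\in\mathcal S}|S|.\qquad\square$$

*Proof of Theorem 5:* Truncate every $f_\gamma$ and $g_\gamma$ in (12) at degree $d$. The identity remains valid, and only terms with $|\mu|,|\nu|\le d$ survive. There are at most $(d+1)^{2k}4^k$ of them. This proves the first bound.

Now let $P$ be multi-affine, with a shortest expression (3) of length $R$. Apply Lemma 14 to $\phi$ and $\psi$ to obtain families $\mathcal S$ and $\mathcal T$. Choose as the origin a regular point at which both families give bases. Write $s^S=\prod_{i\in S}s_i$. The $R\times R$ matrix

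$$M_{S,T}=[s^St^T]P=\langle\partial_S\phi(0),\partial_T\psi(0)\rangle\qquad(S\in\mathcal S,\ T\in\mathcal T)$$

is then invertible. By Lemma 13,

$$M_{S,T}=\sum_{\gamma}\bigl([s^S]f_\gamma\bigr)\bigl([t^T]g_\gamma\bigr),$$

and only finitely many $\gamma$ contribute. By the Cauchy–Binet formula, there is a set $\Gamma_0$ of $R$ indices for which both matrices $([s^S]f_\gamma)$ and $([t^T]g_\gamma)$, with $\gamma\in\Gamma_0$, are invertible.

A nonzero term in the determinant of the first matrix matches the indices $\gamma\in\Gamma_0$ with distinct sets $S\in\mathcal S$ satisfying $|S|\ge|\mu|+|I|$. The second matrix likewise matches them with distinct sets $T\in\mathcal T$ satisfying $|T|\ge|\nu|+|J|$. Put $|\gamma|=|\mu|+|\nu|+|I|+|J|$. Lemma 14 now gives

$$\frac1R\sum_{\gamma\in\Gamma_0}|\gamma|\le\log_2R.$$

By convexity,

$$\Bigl(\frac85\Bigr)^{\log_2R}=R\Bigl(\frac45\Bigr)^{\log_2R}\le\sum_{\gamma\in\Gamma_0}\Bigl(\frac45\Bigr)^{|\gamma|}\le\sum_{\gamma\in\Gamma}\Bigl(\frac45\Bigr)^{|\gamma|}\le\Bigl(\frac{1+4/5}{1-4/5}\Bigr)^{2k}=81^k.$$

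Since $(8/5)^{10}>81$, it follows that $\log_2R\le10k$. □
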